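# Tight lower bounds for single-stage dual averaging methods with predetermined weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast single-stage dual averaging can minimize an $L$-smooth convex loss plus an $\ell_1$ or elastic net regularizer when gradients are evaluated at the method's own iterates. The gradient weights are arbitrary nonnegative numbers fixed in advance. The coefficient of the prox-function may be any predetermined nondecreasing sequence that grows no faster than the total weight. Suppose that a solution lies within distance $D$ of the starting point, that the $\ell_1$ parameter is at least $LD$, and that the strong convexity $\mu\ge0$ of the regularizer is at most a small constant times $L$. We prove that the worst-case error after $T$ iterations, in dimension $O(T)$, is at least $cLD^2T^{-1}e^{-C\mu T/L}$, whatever rule forms the output. A standard schedule attains this bound up to the absolute constants $c$ and $C$. Hence long steps, which accelerate the proximal gradient method, do not accelerate dual averaging. The bound also holds with the SVRG gradient estimator when the output is computed from the iterates.

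## 1 Introduction

Regularized empirical risk minimization leads to the composite problem

$$\min_{x\in\mathbb R^d}\ \{P(x)=F(x)+R(x)\},\tag{1}$$

where $F=\frac1n\sum_{i=1}^nf_i$ is convex and $L$-smooth, and $R$ is a $\mu$-strongly convex regularizer with $\mu\ge0$.

Two basic methods for (1) use one gradient and one proximal mapping per iteration. Proximal gradient descent (GD) applies the mapping to a step from the current point. Dual averaging (DA) [14, 17] applies it to a weighted sum of all past gradients. With an $\ell_1$ regularizer, the threshold of DA grows with the accumulated weight, which makes DA attractive when sparse iterates are wanted [8, 17]. With standard parameters, both methods converge at the rate $O(1/T)$.

Murata and Suzuki [12] combined DA with variance reduction. Their methods add momentum, a second proximal step and restarts. They knew of no linearly convergent single-stage DA method, and they suspected an inherent limitation of such methods. Geometrically growing weights do give linear convergence [9, 15, 16]. This leaves the broader question of what the best choice of the parameters of DA can achieve.

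For GD, parameter choice alone changes the order of convergence. The silver step sizes give the rate $O(T^{-1.27})$ without momentum [2], and they do so for every convex regularizer [3]. When $R=0$, DA with a fixed prox-function is GD. One might therefore expect the same acceleration for DA.

We prove that it does not occur. Our results concern DA with gradients taken at its own iterates and with a predetermined *regular* schedule (Assumption 4). Regularity places no restriction on the nonnegative weights.

- **No acceleration.** For every fixed $\ell_1$ parameter $\lambda>0$, the best dimension-free worst-case rate is $\Theta(1/T)$.
- **Tight linear rate.** For the elastic net with $\lambda\ge LD$ and $\mu\le cL$, the best iteration complexity is $\Theta\big(\frac L\mu\log(1+\frac{\mu D^2}\varepsilon)\big)$. Here $D$ bounds the initial distance and $\varepsilon\le LD^2$ is the accuracy.
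- **Any output.** The lower bounds hold for the last iterate, for every average, and for every other function of the observed values and gradients.

## 2 Assumptions and notation

We write $\|\cdot\|$ for the Euclidean norm, and $(\cdot)_+$ and $(\cdot)_-$ for the coordinatewise positive and negative parts. The starting point is $x_0=0$.

**Assumption 1.** $F$ is convex and $L$-smooth, that is, $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** $R:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, where $\mu=0$ is allowed.

Our lower bounds use only

$$R_{\lambda,\mu}(x)=\lambda\|x\|_1+\tfrac\mu2\|x\|^2 .$$

**Assumption 3.** Problem (1) has a minimizer $x_*$ with $\|x_*\|\le D$.

A *schedule* consists of weights $a_0,\dots,a_{T-1}\ge0$ and prox coefficients $\eta_0,\dots,\eta_T>0$. It may depend on $T$, $L$, $D$ and $R$, but not on the observed gradients. We put $A_t=\sum_{\tau<t}a_\tau$.

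**Assumption 4.** The schedule is *regular*: both $\eta_t$ and $r_t=A_t/\eta_t$ are nondecreasing.

The first condition is part of Nesterov's definition of DA [14]. The second says that the weight of the prox-function, relative to the accumulated model, never increases. Every weight sequence is regular when $\eta_t$ is constant, including nonmonotone sequences with arbitrarily long steps. The usual choice $a_t=1$, $\eta_t\propto\sqrt{t+1}$ is also regular.

## 3 Related work and our contribution

The two methods are

$$x_{t+1}=\mathrm{prox}_{a_tR}\big(x_t-a_t\nabla F(x_t)\big)\qquad\text{(GD)},$$

$$x_{t}=\mathrm{prox}_{r_tR}\Big(-\frac1{\eta_t}\sum_{\tau<t}a_\tau\nabla F(x_\tau)\Big)\qquad\text{(DA)}.$$

GD is the multistage form of DA in which the sum is cleared and the center is moved after every step.

Altschuler and Parrilo [2] introduced the silver step sizes for $R=0$. Bok and Altschuler [3, Theorem 1] proved that, for every convex $R$ and $T=2^k-1$, these steps give GD the error $O(LD^2T^{-\log_2(1+\sqrt2)})$. DA can be accelerated by momentum, which evaluates the gradients at averaged points [15, 16].

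Lower bounds for GD with arbitrary predetermined steps were developed by Ma and Chen [10], Jung, Cho and Yun [7], and Ye and Liu [18]. Jeong and Hong [5] showed that the silver rate is sharp. Through the case $R=0$, this gives $\Omega(T^{-\log_2(1+\sqrt2)})$ for the last iterate of DA with constant $\eta_t$. For general regular schedules and general outputs, we know of no earlier bound beyond the classical $\Omega(T^{-2})$ [13].

From this literature we borrow the idea of a chain of one-sided Huber functions that advances at selected long steps [7, 10, 18]; see also [11]. Our new ingredient is a coordinate that acts as a timer. It exploits the margin that DA accumulates at a zero coordinate, which is also the reason DA identifies sparsity patterns [8].

Bounds of order $1/T$ are known under relative smoothness [1, 4]. In that setting momentum fails too. Here smoothness and the prox-function are Euclidean, and both momentum and long-step GD accelerate on the same problem class. The obstruction therefore belongs to DA itself. Table 1 summarizes the comparison.

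| Method | Gradients taken at | $\mu=0$ | $\mu>0$, $\varepsilon\to0$ |
|---|---|---|---|
| GD, constant step | own iterates | $O(L/\varepsilon)$ | $O(\frac L\mu\log\frac1\varepsilon)$ |
| GD, silver steps [3] | own iterates | $O((L/\varepsilon)^{0.787})$ | $O((\frac L\mu)^{0.787}\log\frac1\varepsilon)$ |
| DA with momentum [15] | averaged points | $O(\sqrt{L/\varepsilon})$ | $O(\sqrt{L/\mu}\log\frac1\varepsilon)$ |
| **DA, best regular schedule** | own iterates | $\Theta(L/\varepsilon)$ | $\Theta(\frac L\mu\log\frac1\varepsilon)$ |

Table 1: Iteration complexities for $D=1$. The last row is for $R_{\lambda,\mu}$ with $\lambda\ge LD$ and $\mu\le cL$.

## 4 Algorithm description

### 4.1 The single-stage DA method

**Algorithm 1.** Given a schedule, set $x_0=0$. For $t=0,\dots,T-1$, compute $g_t=\nabla F(x_t)$ and

$$x_{t+1}=\operatorname*{argmin}_x\Big\{\sum_{\tau\le t}a_\tau\big(\langle g_\tau,x\rangle+R(x)\big)+\frac{\eta_{t+1}}2\|x\|^2\Big\}.$$

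Return a point $\hat x$ chosen by an *output rule*. This is any function, possibly randomized, of the data $(x_t,F(x_t),\nabla F(x_t))_{t=0}^T$.

For $R=R_{\lambda,\mu}$ the update reads

$$x_t=\frac{1}{\eta_t+\mu A_t}\,\mathrm{soft}\Big(-\sum_{\tau<t}a_\tau g_\tau,\ \lambda A_t\Big),\tag{2}$$

where $\mathrm{soft}(v,\theta)=\mathrm{sign}(v)(|v|-\theta)_+$ coordinatewise.

### 4.2 The variance reduced version

**Algorithm 2** replaces $g_t$ by the SVRG estimator [6]

$$g_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(\tilde x_t)+\nabla F(\tilde x_t).$$

The indices $i_t$ and the snapshots $\tilde x_t$ may be chosen in any way. The output is a function of $x_0,\dots,x_T$.

Algorithm 2 is the single-stage form of the direct combination of DA and SVRG described in [12, Section 3]. The methods SVRDA and SADA proposed in [12] use momentum and restarts, so they lie outside our model.

## 5 Convergence analysis

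### 5.1 The lower bound

**Theorem 5.1.** *There are absolute constants $c\in(0,1]$ and $C>0$ with the following property. Let $T\ge1$, let $L,D,\lambda>0$ and $0\le\mu\le cL$, and fix a regular schedule. Then there are functions $F_1,F_2$ on $\mathbb R^d$, with $d\le2T+4$, such that the problems $P_i=F_i+R_{\lambda,\mu}$ satisfy Assumptions 1–3 and:*

1. *Algorithm 1 generates the same data $(x_t,F_i(x_t),\nabla F_i(x_t))_{t=0}^T$ for $i=1$ and $i=2$.*
2. *Every $x\in\mathbb R^d$ satisfies*

$$\frac12\sum_{i=1}^2\big(P_i(x)-\min P_i\big)\ \ge\ c\,\frac{L\min\{D,\lambda/L\}^2}{T}\,\exp\Big(-\frac{C\mu T}L\Big).\tag{3}$$

*Consequently, every output rule has expected error at least the right-hand side of (3) on one of the two problems.*

*Remark.* Some dependence on $\lambda$ is necessary, because the case $\lambda=\mu=0$ contains GD with silver steps. We have not optimized $c$ and $C$, and the values given by the proof are far from practical.

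Appendix A contains the proof. Its mechanism is as follows. Suppose that one coordinate is displaced by $\rho$, and that steps of total length $S$ precede a long step of length $h$. Smoothness lets this coordinate exert a force of order $\rho/\sqrt S$ on a second coordinate throughout the wait. Under GD, the second coordinate would move and soon switch the force off. Under DA, it can stay at zero while it uses up its accumulated margin, and it can be timed to leave zero just before the long step. That step then creates a displacement of order $h\rho/\sqrt S$. Thus steps much longer than $\sqrt S$ amplify the error, while the remaining steps have total length only $O(T)$.

### 5.2 The matching upper bound and consequences

The next bound is standard (compare [9, 15]). Appendix B gives its short proof.

**Theorem 5.2.** *Under Assumptions 1–3, Algorithm 1 with $\eta_t=1$ and $a_t=(1+\mu A_t)/L$ satisfies*

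$$P(x_T)-P(x_*)\le\frac{D^2}{2A_T}\le\frac{LD^2}{2T}\Big(1+\frac\mu L\Big)^{-(T-1)/2},\qquad A_T=\frac1L\sum_{t<T}\Big(1+\frac\mu L\Big)^t .$$

Fix $L$, $D$ and $R=R_{\lambda,\mu}$. Let $T(\varepsilon)$ be the least $T\ge1$ for which some regular schedule and some output rule guarantee $\mathbb E[P(\hat x)-P(x_*)]\le\varepsilon$. The guarantee must hold in every dimension, for every problem satisfying Assumptions 1–3.

**Corollary 5.3 (for a strongly convex regularizer).** *If $0<\mu\le cL$, $\lambda\ge LD$ and $0<\varepsilon\le LD^2$, then*

$$T(\varepsilon)=\Theta\Big(\frac L\mu\log\Big(1+\frac{\mu D^2}\varepsilon\Big)\Big).$$

This makes the limitation suspected in [12] precise. Equal weights cannot give linear convergence: for $R=\frac\mu2\|x\|^2$ and linear $F$, one has $x_t-x_*=-x_*/(1+\mu r_t)$ with $r_t=O(t)$. Geometric weights give linear convergence, and no regular schedule improves their dependence on $L/\mu$.

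*Proof.* The upper bound follows from Theorem 5.2, since $\mu A_T=(1+\mu/L)^T-1$. For the lower bound, put $v=\mu T(\varepsilon)/L$ and $C'=\max\{2C,1/c\}$. By (3) and the inequality $ze^{z/2}\le e^z-1$ for $z\ge0$,

$$\frac{\mu D^2}\varepsilon\le\frac vc\,e^{Cv}\le e^{C'v}-1.\qquad\square$$

**Corollary 5.4 (for a non-strongly convex regularizer).** *If $\mu=0$, $\lambda\ge LD$ and $0<\varepsilon\le LD^2$, then $T(\varepsilon)=\Theta(LD^2/\varepsilon)$.*

By [3], restarting after every step therefore improves polynomially on every regular single-stage schedule.

*Proof.* Set $\mu=0$ in Theorems 5.1 and 5.2. $\square$

**Corollary 5.5 (with variance reduction).** *For every $n$, the lower bounds of Corollaries 5.3 and 5.4 hold, under the same conditions, for the number of iterations of Algorithm 2 on sums of $n$ convex $L$-smooth functions.*

For comparison, variance reduced DA with momentum needs only $O(n\log\log n+\sqrt{nLD^2/\varepsilon})$ gradient evaluations [16].

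*Proof.* Take the two problems of Theorem 5.1 and let all $n$ components equal the loss. The SVRG estimator is then the exact gradient, for every index and snapshot. Both problems produce the same iterates, and (3) applies. $\square$

## 6 Conclusion and future work

For single-stage DA that queries its own iterates, we have shown that the standard weights are optimal, up to constants, among all predetermined regular schedules and all output rules. This holds for the $\ell_1$ and elastic net regularizers in the parameter ranges stated above. The accumulated margin that keeps the iterates sparse is what our construction uses to defeat long steps.

The construction depends on the schedule, and its dimension grows with $T$. It does not cover adaptive or random schedules, fixed dimension, or schedules in which $\eta_t$ or $A_t/\eta_t$ decreases. Another open problem is the best rate with a given number of restarts.

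## Appendix A. Proof of Theorem 5.1

We work in normalized units and rescale at the end. Lemmas A.1–A.3 concern only the schedule. Lemma A.4 builds a function that is large at every iterate. Lemma A.5 is used to hide the minimizer from the output rule.

Put $K=2^{10}$, $b_0=4K^2$ and $N=b_0T$, and assume $0\le\mu\le1/(4b_0)$. Define $\Lambda$, $r_*$ and $\gamma$ by

$$\Lambda=\min\Big\{N,\frac1{4\mu}\Big\}\in[b_0,N],\qquad\int_0^{r_*}\frac{dr}{1+\mu r}=160N,\qquad\gamma=\frac1{16r_*}.$$

Put $\delta_*=1/(1+\mu r_*)=e^{-160\mu N}$. Then

$$160N\le r_*\le160Ne^{160\mu N},\qquad\gamma\le\frac{\delta_*}8,\qquad\gamma\Lambda\le1,\qquad\frac N\Lambda\le1+4\mu N.\tag{4}$$

Let $t_*$ be the first $t\le T$ with $r_t\ge r_*$, and let $t_*=T+1$ if there is none. We also write

$$\beta_t=\eta_t+\mu A_t,\qquad\delta_t=\frac{\eta_t}{\beta_t}=\frac1{1+\mu r_t},\qquad H_t=\frac{A_t}{\beta_t}=\delta_tr_t,$$

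$$h_t=\frac{a_t}{\beta_{t+1}},\qquad\hat h_t=\delta_{t+1}(r_{t+1}-r_t),\qquad\sigma_t(\alpha)=\frac{(A_t-\alpha)_+}{\beta_t}\quad(\alpha\ge0).$$

The number $h_t$ is the effective length of step $t$.

**Lemma A.1.** *A regular schedule has the following properties.*

*(a) $\beta_t$ and $H_t$ are nondecreasing, and $0\le\hat h_t\le h_t\le H_{t+1}$.*

*(b) $\sigma_t(\alpha)$ is nondecreasing in $t$, and $\sigma_t(A_s)\le\sum_{s\le\tau<t}h_\tau$ for $s\le t$.*

*(c) Suppose that $H_s\ge2\Lambda$ and that $h_\tau\le\Lambda$ for $s\le\tau<t$. Then $\eta_{\tau+1}\le2\eta_\tau$ for these $\tau$, and*

$$\frac{\beta_t}{\beta_s}\le\frac{A_t}{A_s}\le\exp\Big(\frac1\Lambda\sum_{s\le\tau<t}h_\tau\Big).$$

*Proof.* Part (a) follows from $H_t=r_t/(1+\mu r_t)$ and $r_{t+1}-r_t\le a_t/\eta_{t+1}$. For (b), note that $\sigma_t(\alpha)=H_t(1-\alpha/A_t)_+$ when $A_t>0$, and that $\beta_t\ge\beta_{\tau+1}$ for $\tau<t$. For (c), we have

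$$\frac{A_\tau}{A_{\tau+1}}=1-\frac{h_\tau}{H_{\tau+1}}\ge1-\frac{h_\tau}{2\Lambda}\ge\max\Big\{\frac12,\ e^{-h_\tau/\Lambda}\Big\}.$$

Both $\eta_\tau/\eta_{\tau+1}$ and $\beta_\tau/\beta_{\tau+1}$ are at least $A_\tau/A_{\tau+1}$, because $r_t$ and $H_t$ are nondecreasing. $\square$

A *division* of $\{s,\dots,t\}$ is a partition into consecutive blocks $\{s_j,\dots,t_j\}$, $j=1,\dots,J$, such that

$$h_\tau\le\Lambda\quad(s_j\le\tau<t_j),\qquad h_{t_j}\ge2\quad(j<J).$$

For a division we define

$$S_j=\sum_{s_j\le\tau<t_j}h_\tau,\qquad q_j=\sqrt{1+S_j},\qquad B_j=e^{S_j/\Lambda},\qquad W=\frac{\prod_{j<J}h_{t_j}^2}{\prod_{j\le J}KB_j^6q_j^2}.$$

Let $W_0=e^{-252N/\Lambda}/(K\Lambda)$.

**Lemma A.2.** *For $0\le s\le t\le T$, some division of $\{s,\dots,t\}$ has $W\ge W_0$. If $\sum_{s\le\tau<t}\min\{h_\tau,\Lambda\}>36N$, then some division has $W\ge\Lambda^2W_0$.*

*Proof.* For $b\in[b_0,\Lambda]$, put

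$$V(b)=\sum_{s\le\tau<t}\min\{h_\tau,b\},\qquad k(b)=\#\{\tau:\ s\le\tau<t,\ h_\tau>b\}.$$

The function $V$ is continuous and piecewise linear, with $V'=k$ almost everywhere and $V(b_0)\le N$. Call $b$ *good* if

$$k(b)\ge\frac{KV(b)}{b^{3/2}}+\frac{4\log\Lambda}{\log b}.\tag{5}$$

Since $k$ is nonincreasing and the right-hand side is continuous, a nonempty set of good values contains its infimum. Let $b$ be the least good value, or $b=\Lambda$ if there is none.

Inequality (5) fails on $[b_0,b)$. Splitting the integral at $\sqrt\Lambda$ gives $\int_{b_0}^\Lambda\frac{\log\Lambda}{\log v}\,dv\le3\Lambda$. Grönwall's inequality therefore yields

$$V(b)\le(N+12\Lambda)\,e^{2K/\sqrt{b_0}}\le13eN\le36N.\tag{6}$$

In particular, a good value exists if $V(\Lambda)>36N$.

End a block at each $\tau<t$ with $h_\tau>b$. This gives a division with $k+1$ blocks, where $k=k(b)$. Put $U=\sum_jS_j=V(b)-kb\le36N$. We use the inequality $1+v\le\Lambda e^{v/\Lambda}$ for $v\ge0$.

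Suppose that $b$ is good. Then $k\ge1$, and the arithmetic-geometric mean inequality gives

$$\prod_jq_j^2\le\Big(1+\frac U{k+1}\Big)^{k+1}\le(1+U)\Big(\frac{V(b)}k\Big)^k.$$

Using both terms of (5), we obtain

$$W\ge\frac{e^{-7U/\Lambda}}{K\Lambda}\Big(\frac{b^2k}{KV(b)}\Big)^k\ge W_0\,b^{k/2}\ge\Lambda^2W_0 .$$

If there is no good value, then $b=\Lambda$ and $q_j^2\le\Lambda B_j$. Hence $W\ge(\Lambda/K)^kW_0\ge W_0$. $\square$

Given a division and a number $\rho_1\in(0,1]$, define

$$\xi_j=\frac{\rho_j}{32B_j^3q_j},\qquad\rho_{j+1}=\min\{1,\ h_{t_j}\xi_j\}\quad(j<J).\tag{7}$$

If $\rho_2,\dots,\rho_J<1$, then $\xi_J=\rho_1\sqrt W$. The next lemma finds a single division that works at all times from $t_*$ on.

**Lemma A.3.** *Suppose that $t_*\le T$. Then there is $t_0<t_*$ with $H_{t_0+1}\ge2\Lambda$ and $\hat h_{t_0}\ge1$, and a division of $\{t_0+1,\dots,T\}$, with the following property. For $\rho_1=\min\{1,\gamma\hat h_{t_0}\}$, every block with $t_j\ge t_*$ satisfies $\xi_j\ge\gamma\Lambda\sqrt{W_0}$.*

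*Proof.* We first choose $t_0$ so that, for each $t\in\{t_*,\dots,T\}$,

$$\text{some division of }\{t_0+1,\dots,t\}\text{ has }\ \rho_1\sqrt W\ge\gamma\Lambda\sqrt{W_0}.\tag{8}$$

If some $t_0<t_*$ has $\hat h_{t_0}\ge2\Lambda$, take it. Then $H_{t_0+1}\ge2\Lambda$ and $\rho_1\ge\gamma\Lambda$, so (8) follows from the first part of Lemma A.2.

Otherwise $\hat h_\tau<2\Lambda$ for all $\tau<t_*$, so $\delta_{\tau+1}/\delta_\tau=1-\mu\hat h_\tau\ge1/2$. Therefore

$$\sum_{\tau<t_*}\hat h_\tau\ge\frac12\int_0^{r_*}\frac{dr}{1+\mu r}=80N.$$

The steps with $H_{\tau+1}<2\Lambda$ form an initial segment on which $r_{\tau+1}<4\Lambda$. They contribute at most $4N$ to this sum. The steps with $\hat h_\tau<1$ contribute at most $N$. Let $t_0<t_*$ be the first step of neither kind; it contributes at most $2N$. Then

$$\sum_{t_0<\tau<t_*}\min\{h_\tau,\Lambda\}\ge\frac12\sum_{t_0<\tau<t_*}\hat h_\tau\ge\frac{73}2N>36N.$$

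Since $\rho_1\ge\gamma$, the second part of Lemma A.2 gives (8).

Let $\xi^*(t)$ be the largest value of $\xi_J$ over divisions of $\{t_0+1,\dots,t\}$. We claim that $\xi^*(t)\ge\gamma\Lambda\sqrt{W_0}$ for $t\ge t_*$. If no such division has a block with $\rho_j=1$, this follows from (8). Otherwise, take the latest time $s'$ at which a block with $\rho_j=1$ starts in any such division. Keep the blocks of that division before $s'$, and divide $\{s',\dots,t\}$ by Lemma A.2. By the choice of $s'$, all later $\rho$'s are less than one. Hence $\xi^*(t)\ge\sqrt{W_0}\ge\gamma\Lambda\sqrt{W_0}$.

Finally, take a division attaining $\xi^*(T)$. Replace the part before its last block by a division attaining $\xi^*(t_{J-1})$, and continue recursively within that part. Recursion (7) is monotone, so no replacement decreases a later $\xi_j$. The resulting division has $\xi_j=\xi^*(t_j)$ for all $j$. $\square$

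We now turn to the main lemma. It concerns the iteration

$$x_t=\frac1{\beta_t}\Big(\sum_{\tau<t}a_\tau\big(\mu x^\circ-\ell-\nabla G(x_\tau)\big)\Big)_+ .\tag{9}$$

**Lemma A.4.** *There are $d'\le2T+2$, a convex $4$-smooth function $G\ge0$ on $\mathbb R^{d'}$ with all partial derivatives at most $1$, and vectors $\ell\in[0,1]^{d'}$ and $x^\circ\ge0$, such that*

$$\|x^\circ\|\le1,\qquad G(x^\circ)=\langle\ell,x^\circ\rangle=0,$$

*and iteration (9) satisfies*

$$G(x_t)\ge\varepsilon_0:=\min\{\gamma\delta_*/4,\ \gamma^2\Lambda^2W_0\}\qquad(0\le t\le T).$$

*Proof.* Let $\psi_p$ be the one-sided Huber function with $\psi_p(0)=0$ and $\psi_p'(v)=\min\{v_+,p\}$. If $v\ge p$, then $\psi_p'(v)=p$ and $\psi_p(v)\ge pv/2$.

*Step 1: construction.* If $t_*\le T$, take $t_0$ and the division from Lemma A.3, and put $m_1=\gamma r_{t_0}\le1/16$. Lemma A.1(c) then applies within every block. If $t_*>T$, put $J=0$ and $m_1=0$.

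The coordinates are $z,u_1,\dots,u_{J+1}$, together with a timer coordinate $w_j$ for some blocks. Define

$$G=\psi_\gamma(1-z-u_1)+\sum_{j=1}^JG_j .$$

Put $p_j=B_j\xi_j\le1$. Put $\omega_j=1/B_{j+1}$ for $j<J$, and $\omega_J=1$. There are two kinds of blocks.

- Block $j$ is *short* if $\sigma_{t_j}(A_{s_j})<\omega_j$. Then we set $\pi_j=p_j$ and
$$G_j=\psi_{p_j}\Big(\frac{u_j-m_j}{q_j}-u_{j+1}\Big).$$

- Otherwise block $j$ is *long*. Then we set $\pi_j=\xi_j\omega_j/4$ and
$$G_j=\psi_{p_j}\Big(\frac{u_j-m_j}{q_j}-w_j\Big)+\psi_{\pi_j}(w_j-u_{j+1}).$$
Put $\alpha_j=A_{t_j}-\omega_j\beta_{t_j}\in[A_{s_j},A_{t_j}]$ and $\nu_j=p_jA_{s_j}/\alpha_j$. Lemma A.1(c) gives $\xi_j\le\nu_j\le p_j$. The $w_j$-entry of $\ell$ is $p_j-\nu_j$.

In both cases $\pi_j\ge\xi_j\omega_j/4$, and we set $m_{j+1}=\pi_j\omega_j$. All other entries of $\ell$ are zero. The point $x^\circ$ has $z=1-m_1$, $u_1=m_1$ and all other coordinates zero.

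Each Huber term involves two coordinates, with coefficients of modulus at most one. Each coordinate occurs in at most two terms, and it has a positive coefficient in at most one. All slopes are at most one. Hence $G$ is $4$-smooth and its partial derivatives are at most $1$. The stated properties of $x^\circ$ are immediate, and $d'\le2J+2\le2T+2$.

Write $z(\tau)$, $u_j(\tau)$ and $w_j(\tau)$ for the coordinates of $x_\tau$. Let $\bar u_j(\tau)$ be the $u_j$-entry of the right-hand side of (9), evaluated along the actual trajectory but with the contribution of $G_j$ omitted. All remaining contributions to this entry are nonnegative, and $0\le u_j(\tau)\le\bar u_j(\tau)$.

Note that $4q_jp_j=\rho_j/(8B_j^2)$. We prove by induction on $j\le J$ that

$$\bar u_j(\tau)\le m_j\quad(\tau<s_j),\qquad\bar u_j(\tau)\ge m_j+4q_jp_j\quad(s_j\le\tau\le t_j).\tag{10}$$

*Step 2: times before $t_*$.* Put $\phi_\tau=\psi_\gamma'(1-z(\tau)-u_1(\tau))$ and $I_t=\eta_t^{-1}\sum_{\tau<t}a_\tau\phi_\tau$. Since $\mu A_t/\beta_t=1-\delta_t$, formula (9) gives

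$$z(t)=(1-m_1)(1-\delta_t)+\delta_tI_t,\qquad\bar u_1(t)=m_1+\delta_t(I_t-m_1).$$

Consequently,

$$1-z(t)-u_1(t)\ge\delta_t(1-2I_t).\tag{11}$$

For $t<t_*$ we have $I_t\le\gamma r_t\le1/16$, so (11) is at least $\delta_*/2\ge\gamma$. Thus $\phi_t=\gamma$ and $G(x_t)\ge\gamma\delta_*/4$. This proves the lemma when $t_*>T$.

From now on let $t_*\le T$. We have also shown that $I_t=\gamma r_t$ for $t\le t_*$.

*Step 3: statement (10) for $j=1$.* Put $s=s_1=t_0+1\le t_*$. For $\tau<s$ we have $I_\tau=\gamma r_\tau\le m_1$, which gives the first inequality.

We next show that $I_\tau\ge\iota:=\min\{\gamma r_s,1/8\}$ for $s\le\tau\le t_1$. This holds at $\tau=s$. For $s\le\tau<t_1$, put $\theta=\eta_\tau/\eta_{\tau+1}\in[1/2,1]$. Then

$$I_{\tau+1}=\theta I_\tau+(r_{\tau+1}-\theta r_\tau)\phi_\tau\ge\theta I_\tau+(1-\theta)r_\tau\phi_\tau .$$

If $I_\tau\ge1/4$, this is at least $1/8$. Otherwise (11) gives $r_\tau\phi_\tau\ge\min\{\gamma r_\tau,H_\tau/2\}\ge\iota$, so the bound again propagates.

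Now let $s\le\tau\le t_1$, so that $\delta_\tau/\delta_s\ge\beta_s/\beta_\tau\ge1/B_1$. If $\gamma r_s\le1/8$, then

$$\bar u_1(\tau)-m_1\ge\delta_\tau\gamma(r_s-r_{t_0})\ge\frac{\gamma\hat h_{t_0}}{B_1}.$$

If $\gamma r_s>1/8$, then $I_\tau\ge2m_1$, and

$$\bar u_1(\tau)-m_1\ge\frac{\delta_\tau I_\tau}2\ge\frac{\gamma A_s}{2\beta_\tau}\ge\frac{\gamma H_s}{2B_1}\ge\frac{\gamma\hat h_{t_0}}{2B_1}.$$

Both bounds are at least $\rho_1/(8B_1^2)$, as required.

*Step 4: one block.* Assume (10) for $j$. We drop the index $j$ and write $u'$ for $u_{j+1}$.

The first term of $G_j$ has derivative zero before time $s$, since $u\le m$ and all coordinates are nonnegative. Afterwards its partial derivative in $u$ is at most $p/q$. By Lemma A.1(b),

$$u(\tau)-m\ge4qp-\frac pqS\ge3qp\qquad(s\le\tau\le t).\tag{12}$$

We establish three facts.

- (i) The argument of the first term is at least $2p$ for $s\le\tau\le t$.
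- (ii) $\bar u'(\tau)\le\pi\omega$ for $\tau\le t$.
- (iii) At time $t$, the partial derivative of $G_j$ in $u'$ is $-\pi$.

In a short block, $u'(\tau)\le\bar u'(\tau)\le p\,\sigma_\tau(A_s)\le p\omega\le p$ for $\tau\le t$. This is (ii). Together with (12) it gives (i), and (i) gives (iii).

In a long block, let $Y(\tau)$ be the $w$-entry of the sum in (9), so that $w(\tau)=Y(\tau)_+/\beta_\tau$. For $\tau\le s$ we have $Y(\tau)\le0$. For $s\le\tau\le t$,

$$Y(\tau)\le p(A_\tau-A_s)-(p-\nu)A_\tau-\beta_\tau\bar u'(\tau)=\nu(A_\tau-\alpha)-\beta_\tau\bar u'(\tau).\tag{13}$$

Hence $w(\tau)\le\nu\sigma_\tau(\alpha)\le\nu\omega\le p$ for all $\tau\le t$. Together with (12) this gives (i). By (i), the first term has derivative exactly $p$ throughout the block, so (13) is an equality.

At times $\tau\le t$, the second term has derivative zero unless $A_\tau>\alpha$. The total weight of such steps before time $\tau$ is at most $(A_\tau-\alpha)_+$. Thus $\bar u'(\tau)\le\pi\sigma_\tau(\alpha)\le\pi\omega$, which is (ii). Since $\nu\omega\ge\xi\omega=4\pi$, equality in (13) now gives

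$$w(t)-u'(t)\ge\nu\omega-2\pi\omega\ge2\pi .$$

This proves (iii).

By (i), $G(x_\tau)\ge p_j^2\ge\xi_j^2$ throughout block $j$. If $j<J$, then (ii) is the first half of (10) for $j+1$. For $\tau$ in block $j+1$, (iii) and Lemma A.1(c) give $\bar u'(\tau)\ge\pi a_t/\beta_\tau\ge\pi\omega h_t$. Since $h_t\ge2$,

$$\bar u'(\tau)-m_{j+1}\ge\frac{\pi\omega h_t}2\ge\frac{\xi_jh_t\,\omega^2}8\ge\frac{\rho_{j+1}}{8B_{j+1}^2}.$$

This completes the induction.

Every time $\tau\ge t_*$ lies in a block with $t_j\ge t_*$. Lemma A.3 therefore gives $G(x_\tau)\ge\gamma^2\Lambda^2W_0$. $\square$

The last lemma provides a smooth substitute for the maximum of two functions.

**Lemma A.5.** *Let $G(x)\ge0$ be convex and $4$-smooth, and let $Q(y)>0$ be convex and $1$-smooth. Then*

$$E(x,y)=\max_{0\le\theta\le1}\Big\{\theta G(x)+\frac{1-\theta^2}2Q(y)\Big\}$$

*is convex and $14$-smooth. It satisfies $E\ge Q/2$, with equality where $G=0$. Where $G\ge Q$, it satisfies $E=G$ and $\nabla E=(\nabla G,0)$.*

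*Proof.* $E$ is a maximum of convex functions. The unique maximizer is $\theta=\min\{1,G/Q\}$, so

$$\nabla E=\Big(\theta\nabla G,\ \frac{1-\theta^2}2\nabla Q\Big).$$

This proves every claim except smoothness. The gradient is locally Lipschitz, and almost everywhere

$$\nabla^2E=\mathrm{diag}\Big(\theta\nabla^2G,\ \frac{1-\theta^2}2\nabla^2Q\Big)+\mathbf 1_{\{G<Q\}}\frac{vv^\top}Q,\qquad v=(\nabla G,-\theta\nabla Q).$$

Nonnegativity and smoothness give $\|\nabla G\|^2\le8G$ and $\|\nabla Q\|^2\le2Q$. So $\|v\|^2\le10Q$ where $G<Q$, and the Hessian has norm at most $14$. $\square$

**Proof of Theorem 5.1.** We first treat the case $L=14$, $D=2$, $\lambda\ge1$ and $\mu\le1/(4b_0)$. Take $G$, $\ell$, $x^\circ$ and $\varepsilon_0\le1$ from Lemma A.4. Add two coordinates $y\in\mathbb R^2$, with standard basis $e_1,e_2$. For $i=1,2$ put

$$Q_i(y)=\tfrac12\big(\varepsilon_0+\|y-\sqrt{\varepsilon_0}\,e_i\|^2\big).$$

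Let $E_i$ be given by Lemma A.5 for $G$ and $Q_i$. With $\mathbf 1$ denoting the all-ones vector, define

$$F_i(x,y)=E_i(x,y)+\langle\ell-\mu x^\circ,x\rangle-\lambda\langle\mathbf 1,(x,y)\rangle .$$

These functions are convex and $14$-smooth.

*The iterates.* We claim that Algorithm 1 produces $(x_t,0)$ on both problems, where $x_t$ follows (9). Suppose that this holds before time $t$. For $\tau<t$ we have $G(x_\tau)\ge\varepsilon_0=Q_i(0)$, so $\nabla E_i(x_\tau,0)=(\nabla G(x_\tau),0)$.

The first argument of $\mathrm{soft}$ in (2) is therefore $(Y,0)+\lambda A_t\mathbf 1$, where $Y$ is the sum in (9). Every entry of $Y$ is at least $-2A_t\ge-2\lambda A_t$. Soft thresholding thus returns $(Y_+,0)$, which proves the claim.

By Lemmas A.4 and A.5, the values and gradients at all these points are independent of $i$. This proves part 1.

*The errors.* We have

$$P_i(x,y)+\frac\mu2\|x^\circ\|^2=E_i(x,y)+\Big[\langle\ell,x\rangle+2\lambda\|(x,y)_-\|_1\Big]+\frac\mu2\|x-x^\circ\|^2+\frac\mu2\|y\|^2.\tag{14}$$

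The bracket is nonnegative, because $0\le\ell\le\mathbf 1$ and $\lambda\ge1$. Hence (14) is at least $Q_i(y)/2+\mu\|y\|^2/2$, with equality when $x=x^\circ$ and $y\ge0$. It follows that

$$\Big(x^\circ,\ \frac{\sqrt{\varepsilon_0}}{1+2\mu}\,e_i\Big)$$

minimizes $P_i$. This point has norm at most $2$.

Evaluating (14) at $(x^\circ,\sqrt{\varepsilon_0}\,e_i)$ shows that its minimum is at most $\varepsilon_0/4+\mu\varepsilon_0/2$. At any point, its average over $i$ is at least $(Q_1(y)+Q_2(y))/4\ge3\varepsilon_0/8$. The average error is therefore at least

$$\frac{\varepsilon_0}8-\frac{\mu\varepsilon_0}2\ge\frac{\varepsilon_0}{16}.$$

By (4), $\gamma\ge e^{-160\mu N}/(2560N)$ and $\Lambda\ge Ne^{-4\mu N}$. Also $\Lambda W_0\ge e^{-252(1+4\mu N)}/K$. Since $N=b_0T$, there are absolute constants $c_1,C_1>0$ with

$$\varepsilon_0\ge\frac{c_1}T\,e^{-C_1\mu T}.$$

*Rescaling.* For general parameters, put $M=L/14$ and $\zeta=\frac12\min\{D,\lambda/L\}$. Apply the case above with the weights $Ma_t$, the same $\eta_t$, and the parameters $\mu/M$ and $\lambda/(M\zeta)\ge1$. This schedule is regular, and $\mu/M\le1/(4b_0)$ if $c$ is small enough.

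Replace each resulting loss $F_i$ by $M\zeta^2F_i(\cdot/\zeta)$, which is $L$-smooth. With the original schedule and regularizer, the iterates and the minimizers are multiplied by $\zeta$, and the errors by $M\zeta^2$. This gives (3).

Finally, an output rule has the same distribution on the two problems. Taking expectations in (3) proves the last assertion. $\square$

## Appendix B. Proof of Theorem 5.2

Put

$$\Gamma_\tau(x)=F(x_\tau)+\langle\nabla F(x_\tau),x-x_\tau\rangle+R(x),\qquad\Phi_t(x)=\sum_{\tau<t}a_\tau\Gamma_\tau(x)+\frac12\|x\|^2 .$$

By convexity, $\Gamma_\tau\le P$. The function $\Phi_t$ is minimized at $x_t$, and it is strongly convex with modulus $1+\mu A_t=La_t$. Smoothness of $F$ gives

$$\Phi_{t+1}(x_{t+1})\ge\Phi_t(x_t)+a_t\Big(\Gamma_t(x_{t+1})+\frac L2\|x_{t+1}-x_t\|^2\Big)\ge\Phi_t(x_t)+a_tP(x_{t+1}).\tag{15}$$

On the other hand, $\Phi_{t+1}(x_{t+1})\le\Phi_{t+1}(x_t)=\Phi_t(x_t)+a_tP(x_t)$. Hence $P(x_t)$ is nonincreasing. Summing (15) yields

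$$A_TP(x_T)\le\Phi_T(x_T)\le\Phi_T(x_*)\le A_TP(x_*)+\frac{D^2}2 .$$

The recursion for the weights gives $a_t=(1+\mu/L)^t/L$. By the arithmetic-geometric mean inequality, $A_T\ge\frac TL(1+\mu/L)^{(T-1)/2}$. $\square$
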